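# MINIMAX RATES IN A PARAMETRICALLY LINKED ADDITIVE MODEL WHEN THE LAGS FOLLOW AN EXPANDING MAP

Claude

*Autonomous unpublished manuscript*

**Abstract**

In the additive model with components $\beta^{j-1}m$, the link parameter $\beta$ can be estimated at rate $n^{-1/2}$ when $m$ is smooth and the regressors have a smooth positive joint density. We determine what remains of this when each regressor is the image of the preceding one under a known smooth expanding map of the circle, as happens for the lags of certain autoregressions with discrete innovations. Let $m$ be periodic with Hölder smoothness $s$, and let $\lambda$ be the maximal Lyapunov exponent of the map. If $|\beta|<e^{-s\lambda}$, then $\beta$ is not identified. If $e^{-s\lambda}<|\beta|<1$, the design is a known Gibbs law, and $m$ satisfies an identification condition, the minimax rate is exactly $n^{-1/q}$. Here $q>2$ solves an equation in $\beta$, $s$ and the generalized Lyapunov exponents of the design. We also construct a nonparametric GARCH model, with martingale difference innovations, in which a lower bound of this form holds for every $s$ and is attained for $s\ge3$.

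*Key words and phrases:* Additive Models; Concurvity; GARCH Models; Lyapunov Exponents; Minimax Lower Bounds; Weierstrass Functions.

*Short title.* Linked Components Under Exact Concurvity

## 1 INTRODUCTION

The components of an additive regression cannot be separated when one regressor is a function of another. This is known as exact concurvity (Buja, Hastie and Tibshirani, 1989), and the theory for dependent designs excludes it by assumption (see, e.g., Wahl, 2014). We study it in a model where it need not be fatal, because the components are tied together by a parameter.

With the intercept absorbed into $m$, the model is

$$E(Y\mid X_1,X_2,\ldots)=\sum_{j=1}^{J}\beta^{j-1}m(X_j),\qquad 2\le J\le\infty,\quad|\beta|<1.\tag{1}$$

Carroll, Härdle and Mammen (2002) studied (1), with finite $J$, as an approximation to a nonparametric GARCH model. They estimated $\beta$ at rate $n^{-1/2}$ and showed that its estimation has no first order effect on an estimate of $m$ with rate $n^{-2/5}$. They assumed four derivatives of $m$ and a smooth joint density bounded away from zero on the region used. Linton and Mammen (2005) treated infinitely many lags and discussed efficiency, again for lags with joint densities.

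We ask how far the conditions on the design can be relaxed. Consider the autoregression $x_t=(x_{t-1}+\eta_t)/2$ with fair Bernoulli innovations (Andrews, 1984). It has uniform marginals and autocorrelations $2^{-k}$, yet $x_{t-1}=2x_t \bmod 1$. Let its lags be the regressors, and let $m$ be periodic with smoothness $s$. Under an identification condition on $m$, we find that the minimax rate for $\beta$ from $n$ independent observations is

$$n^{-\frac12\{1-s^{-1}\log_2(1/|\beta|)\}},\qquad 2^{-s}<|\beta|<1.\tag{2}$$

The exponent depends on the parameter being estimated, and no finite smoothness restores $n^{-1/2}$. For $s=4$ and $\beta=1/2$ the optimal rate is $n^{-3/8}$, both for $\beta$ and for $m$, so both conclusions above fail. Our main result gives the exact rate for every smooth expanding circle map, every $s>0$ and every $J$.

The analysis rests on Weierstrass-type series $\sum_k\beta^k m\circ T^k$. Dichotomies between smoothness and uniform roughness for such series are due to Kaplan, Mallet-Paret and Yorke (1984) and Bedford (1989); see also Ren and Shen (2021) and Marmi and Smania (2026). Bedford (1989) and Otani (2016) express dimensions and Hölder spectra through pressure equations. Our Lemma 3 adapts the rescaling argument of that literature, and Lemma 1 uses a Gibbs measure in the sense of Bowen (1975). To our knowledge, the sharp stability estimate of Theorem 1 and the rates derived from it are new.

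Section 2 describes the designs and an estimator, and Section 3 gives the rates for regression. Sections 4 and 5 treat the GARCH example. The appendix contains the formal conditions and the proofs.

## 2 THE DESIGNS AND THE METHOD

### 2.1 Designs Without Information

Let $X_1,X_2,\ldots$ be any stationary sequence in $[0,1)$. For standard normal errors, the efficient information for $\beta$ in (1) is

$$I(\beta,m)=\inf_u E\Big[\sum_{j=1}^J\{(j-1)\beta^{j-2}m(X_j)-\beta^{j-1}u(X_j)\}\Big]^2,$$

where the infimum is over smooth periodic $u$. The following fact explains our choice of designs.

**PROPOSITION 1** *Let $J=2$ or $J=\infty$, and $0<|\beta|<1$. Then $I(\beta,m)=0$ for all smooth periodic $m$ if and only if $X_2=T(X_1)$ almost surely for some measurable $T$.*

Vanishing information does not tell us whether $\beta$ is identified, or at what rate it can be estimated. We answer these questions under condition (A) of the appendix. There, $T$ is a smooth expanding map of the circle, and $X_{j+1}=T(X_j)$. The law $\mu$ of $X_1$ is stationary for a chain that jumps from $x$ to a preimage of $x$, with positive Hölder continuous probabilities. Thus the regressors are the lags of this chain. Such a Gibbs law $\mu$ may be singular.

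### 2.2 Identification by Smoothness

Fix $s>0$ and put $R=\lceil s\rceil-1$. Let $C^s$ be the space of functions of period one for which

$$\|h\|_s=\max_{l\le R}\|h^{(l)}\|_\infty+\sup_{x\ne y}\frac{|h^{(R)}(x)-h^{(R)}(y)|}{|x-y|^{s-R}}$$

is finite. The space $C^s[0,1]$ is defined likewise, without periodicity. We write $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ for the norm and inner product of $L^2(\mu)$.

The operator $Uh=h\circ T$ preserves $\|\cdot\|$ and $\|\cdot\|_\infty$. The regression function in (1) is $f(X_1)$, where $f=A_\beta m$ and

$$A_\beta=\sum_{j=0}^{J-1}\beta^jU^j,\qquad A_\beta^{-1}=(1-\beta U)(1-\beta^JU^J)^{-1}.$$

The term $\beta^JU^J$ is omitted if $J=\infty$. To compare two parameter values, define

$$W_{\beta\gamma}=A_\gamma^{-1}\,\frac{A_\beta-A_\gamma}{\beta-\gamma},$$

reading the quotient as a derivative when $\gamma=\beta$. Then

$$A_\beta m-A_\gamma\widetilde m=A_\gamma\{m-\widetilde m+(\beta-\gamma)W_{\beta\gamma}m\}.\tag{3}$$

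Every $\gamma$ therefore fits $f$ exactly with some continuous $\widetilde m$. A wrong value can be detected only because that $\widetilde m$ is not smooth.

We call $m$ *regular* on an interval $\mathcal B$ if $W_{\beta\gamma}m\notin C^s$ for all $\beta,\gamma\in\mathcal B$. For $\gamma\ne\beta$ this just says that $\beta$ is identified, and the case $\gamma=\beta$ is the infinitesimal version. If $J=\infty$, then $W_{\beta\gamma}=UA_\beta$ does not depend on $\gamma$, and regularity is the same as identification.

Let $D_k$ be the derivative of the $k$th iterate $T^k$. The maximal and the generalized Lyapunov exponents are

$$\lambda=\lim_{k\to\infty}\frac1k\log\sup_xD_k(x),\qquad\Lambda(t)=\lim_{k\to\infty}\frac1k\log\int D_k^t\,d\mu.$$

**PROPOSITION 2** *Suppose (A).*

*(a) Let $|\beta|<e^{-s\lambda}$ and $m\in C^s$. For all $\gamma$ near $\beta$ there is an $\widetilde m$ with $\|\widetilde m-m\|_s=O(|\beta-\gamma|)$ and $A_\gamma\widetilde m=A_\beta m$.*

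*(b) Let $\mathcal B$ be a compact interval in $\{e^{-s\lambda}<|\beta|<1\}$. The functions regular on $\mathcal B$ form a nonempty open subset of $C^s$. For given $\beta\in\mathcal B$, every $m$ outside a proper closed subspace of $C^s$ is regular on some interval around $\beta$.*

For $e^{-s\lambda}<|\beta|<1$, let $q(\beta)$ be the unique root $q>2$ of

$$\Lambda\{s(q-2)\}+q\log|\beta|=0,\tag{4}$$

and put $\delta_n(\beta)=n^{-1/q(\beta)}$. Section 7.2 shows that the limits and the root exist.

### 2.3 A Method Based on Pairwise Tests

The parameter set is $\Theta=\mathcal B\times\mathcal M$, where $\mathcal M$ is a closed set of regular functions with $\|m\|_s\le L$; see condition (B). We use tests between convex sets (Donoho and Liu, 1991; Goldenshluger, Juditsky and Nemirovski, 2015) and combine them as in Birgé (2006).

Choose $\varepsilon_0$ so small that every function with $\|m\|_s\le L+1$ within uniform distance $2\varepsilon_0$ of $\mathcal M$ is regular. Section 7.4 shows that this is possible. Take a finite uniform $\varepsilon_0$-net $\{m_i\}$ of $\mathcal M$, and put

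$$\mathcal M_i=\{m:\|m\|_s\le L+1,\ \|m-m_i\|_\infty\le2\varepsilon_0\}.$$

Form a grid in $\mathcal B$ by $\gamma_1=\min\mathcal B$ and $\gamma_{k+1}=\gamma_k+\delta_n(\gamma_k)$. The compact convex sets $A_{\gamma_k}\mathcal M_i$ are the *candidates*, and $\gamma_k$ is the *label* of the candidate.

For two candidates with different labels, let $(f_1,f_2)$ be a closest pair of their elements in $L^2(\mu)$. Put $\psi=f_1-f_2$ and $\bar f=(f_1+f_2)/2$. Given data $(X_{i1},Y_i)$, the first candidate beats the second if

$$n^{-1}\sum_{i=1}^n\psi(X_{i1})\{Y_i-\bar f(X_{i1})\}\tag{5}$$

is positive. Otherwise the second beats the first.

The *score* of a candidate is the largest distance from its label to the label of a candidate that beats it, or zero if there is none. The estimator $\widehat\beta$ is the label of a candidate with minimal score.

## 3 MINIMAX THEORY FOR REGRESSION DATA

The first theorem determines how well a change in $\beta$ can be hidden by a smooth change in $m$.

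**THEOREM 1** *Suppose conditions (A) and (B) of the appendix. Let $\beta,\gamma\in\mathcal B$ and $m\in\mathcal M$.*

*(a) For every $\varepsilon>0$ there is an $\widetilde m$ with $\|\widetilde m-m\|_s\le\varepsilon$, $\|\widetilde m-m\|_\infty\le C|\beta-\gamma|$ and*

$$\|A_\beta m-A_\gamma\widetilde m\|^2\le C_\varepsilon|\beta-\gamma|^{q(\beta)}.$$

*If $T$ is linear, this bound also holds in the uniform norm.*

*(b) For every $\widetilde m$ with $\|\widetilde m\|_s\le L$,*

$$\|A_\beta m-A_\gamma\widetilde m\|^2\ge c\,|\beta-\gamma|^{q(\beta)}.$$

*The positive constants do not depend on $\beta,\gamma,m,\widetilde m$.*

**THEOREM 2** *Suppose (A), (B) and the sampling condition (C). The estimator of Section 2.3 satisfies*

$$\lim_{M\to\infty}\limsup_{n\to\infty}\ \sup_{(\beta,m)\in\Theta}P\{|\widehat\beta-\beta|>M\delta_n(\beta)\}=0.\tag{6}$$

*If the errors are normal, then for every $\beta_0\in\mathcal B$ there is a $c>0$ such that*

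$$\liminf_{n\to\infty}\ \inf_{\widetilde\beta}\ \sup_{\substack{(\beta,m)\in\Theta\\|\beta-\beta_0|\le\delta_n(\beta_0)}}P\{|\widetilde\beta-\beta|\ge c\,\delta_n(\beta)\}\ge\frac14,\tag{7}$$

*where the infimum is over all estimators.*

So one estimator attains the optimal rate at all $\beta\in\mathcal B$, with no logarithmic loss. For $T(x)=dx$ we have $\Lambda(t)=t\log d$ for every $\mu$, and (4) gives

$$\frac1{q(\beta)}=\frac12\Big\{1-\frac{\log(1/|\beta|)}{s\log d}\Big\}.\tag{8}$$

This contains (2).

For nonlinear $T$, the threshold is set by the most strongly expanding orbits. Take $T(x)=2x+a\sin2\pi x$ with $0<2\pi a<1$. Then $\lambda=\log(2+2\pi a)$, which exceeds the typical exponent $\lambda_0=\int\log T'\,d\mu$. For $e^{-s\lambda}<|\beta|<e^{-s\lambda_0}$, typical orbits expand too slowly to make $|\beta|^kD_k^s$ grow. Nevertheless $\beta$ can be estimated at a polynomial rate.

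We turn to the function $m$.

**THEOREM 3** *Suppose (A), (B) and (C) with normal errors, and let $\mu$ have a density bounded away from zero and infinity. Then the minimax rate for $m$ under the loss $\|\widehat m-m\|$, in the sense of (6) and (7), is*

$$\max\{n^{-s/(2s+1)},\ n^{-1/q(\beta)}\}.$$

Hence the scalar parameter slows down the estimation of the function exactly when $q(\beta)>2+1/s$.

The lower bound (7) also applies to nearby designs with a density. Let $J<\infty$ and $s\ge1$, and let $\mu$ have a smooth positive periodic density. Add independent $N(0,\tau^2)$ variables to $X_2,\ldots,X_J$, modulo one. The joint density is then smooth and positive. The two regression functions used to prove (7) are Lipschitz, so their $L^2$ distance changes by $O(\tau)$. The same proof gives (7) as long as $n\tau^2$ is below a small constant.

## 4 A NONPARAMETRIC GARCH MODEL WITH THREE-POINT INNOVATIONS

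The same phenomenon occurs in the volatility model that motivated (1). Put $Y_t=0$ for $t\le0$, and for $t\ge1$ let

$$\sigma_t^2=\sum_{j=1}^J\beta^{j-1}m(Y_{t-j}),\qquad Y_t=\frac{Y_{t-1}+\eta_t}{3},\tag{9}$$

where $\eta_t\in\{-1,0,1\}$ and, given the past $\mathcal F_{t-1}$,

$$P(\eta_t=\pm1\mid\mathcal F_{t-1})=\tfrac12\,(9\sigma_t^2+Y_{t-1}^2\mp Y_{t-1}).\tag{10}$$

The series stays in $(-1/2,1/2)$. If $1/27\le\sigma_t^2\le2/27$, each value of $\eta_t$ has conditional probability at least $1/24$. By (10), $\eta_t$ has conditional mean $-Y_{t-1}$ and conditional variance $9\sigma_t^2$. Hence

$$Y_t=\sigma_t\xi_t,\qquad E(\xi_t\mid\mathcal F_{t-1})=0,\qquad E(\xi_t^2\mid\mathcal F_{t-1})=1.$$

For $J=\infty$ we obtain the recursion $\sigma_t^2=m(Y_{t-1})+\beta\sigma_{t-1}^2$. The innovations $\xi_t$ are bounded martingale differences, but they are not independent.

Since $Y_{t-1}=3Y_t \bmod 1$, for periodic $m$ we have $\sigma_t^2=A_\beta m(Y_{t-1})$ with $T(y)=3y$. Translation by $1/2$ commutes with this map of the circle, so the earlier notation and results carry over to $[-1/2,1/2)$.

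An example is the U-shaped news impact function $m(y)=\omega_0-\omega_1\cos2\pi y$, with $\omega_1>0$. It is regular on every compact interval in $(3^{-s},1)$. Indeed, by (15) below, the Fourier coefficients of $W_{\beta\gamma}m$ at the frequencies $3^k$ are not $O(3^{-sk})$.

## 5 MINIMAX THEORY FOR AUTOREGRESSION

We observe $Y_1,\ldots,Y_n$ from (9) and (10). The fixed starting value matters, since in a stationary version one exact observation would reveal the infinite past. The design law is now unknown, because it depends on $(\beta,m)$.

**THEOREM 4** *Suppose (B) for $T(y)=3y$, with $\mathcal B\subset(3^{-s},1)$. Put*

$$\Theta=\{(\beta,m)\in\mathcal B\times\mathcal M:\ 1/27\le A_\beta m\le2/27\},$$

*and let $q(\beta)$ be given by (8) with $d=3$.*

*(a) For every $s>0$, the lower bound (7) holds at each $\beta_0\in\mathcal B$ for which some $C^s$-interior point $m$ of $\mathcal M$ satisfies $1/27<A_{\beta_0}m<2/27$.*

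*(b) If $s\ge3$, there is an estimator satisfying (6).*

The estimator in (b) applies the method of Section 2.3 to the second half of the series, with the design law estimated from the first half. Part (b) includes $s=4$, the order of smoothness assumed by Carroll, Härdle and Mammen.

## 6 DISCUSSION

The parametric rate for the link does not extend to all geometrically forgetting regressors, whatever finite smoothness is imposed on $m$. In the other direction, the link permits estimation under exact concurvity, where unlinked components are not even identified. Equation (4) gives the exact cost for expanding maps. There is no conflict with the earlier theorems, whose density conditions fail for these designs.

Our upper bounds use periodicity and knowledge of $T$, $s$ and $\mathcal M$, and the estimator is meant to establish the rate rather than for routine computation. We have not treated the boundary $|\beta|=e^{-s\lambda}$, or attainability in Theorem 4 for $s<3$.

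## 7 APPENDIX

### 7.1 Assumptions

**Condition A**

(i) $T:\mathbb R\to\mathbb R$ is infinitely differentiable, $T(0)=0$, $\inf T'>1$, and $T(x+1)=T(x)+d$ for an integer $d\ge2$. It acts on $[0,1)$ modulo one.

(ii) $\mu$ is a stationary law of the chain on $[0,1)$ that moves from $x$ to $g_a(x)=T^{-1}(x+a)$ with probability $\pi_a(x)$, for $a=0,\ldots,d-1$. The functions $\pi_a$ are positive and Hölder continuous on $[0,1]$.

**Condition B**

(i) $\mathcal B$ is a compact interval of positive length in $\{e^{-s\lambda}<|\beta|<1\}$.

(ii) $\mathcal M\subset\{m:\|m\|_s\le L\}$ is closed under uniform convergence, has nonempty interior in $C^s$, and consists of functions regular on $\mathcal B$.

By Proposition 2, a sufficiently small closed $C^s$-ball around any regular function satisfies (ii).

**Condition C**

The pairs $(X_{i1},Y_i)$, $i\le n$, are i.i.d. with $X_{i1}\sim\mu$ and $Y_i=A_\beta m(X_{i1})+\epsilon_i$. The errors have conditional mean zero and conditional variance at most $\sigma^2$. Both $T$ and $\mu$ are known. "Normal errors" means that $\epsilon_i$ is $N(0,\sigma^2)$, with $\sigma>0$, and independent of $X_{i1}$.

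Below, $c$ and $C$ are positive constants that may change from line to line, and $\asymp$ denotes equality up to such constants. They do not depend on $n,\beta,\gamma,m$ or on the words introduced next. They depend on $\mu$ only through a lower bound and a Hölder bound for the $\pi_a$.

### 7.2 Notation and Basic Estimates

*Cells.* For a word $w=a_1\cdots a_k$ of length $|w|=k$, let $w|j$ be its prefix of length $j$, and put $g_w=g_{a_k}\circ\cdots\circ g_{a_1}$. The cell $I_w=g_w([0,1))$ has length $r_w$ and mass $\mu_w=\mu(I_w)$. The cells of level $k$ partition $[0,1)$. Two cells meet only if one word is a suffix of the other. Also $T^j\circ g_w=g_{w|k-j}$ modulo one.

Put $G_w=\{g_w-g_w(0)\}/r_w$, a diffeomorphism of $[0,1]$. We have

$$\log g_w'=\sum_{i=1}^k(\log g_{a_i}')\circ g_{w|i-1},$$

and $r_{w|i}$ decreases geometrically in $i$. So the sum has bounded oscillation, and $g_w'\asymp r_w$. Differentiating the sum gives, by induction on $l$, $|g_w^{(l)}|\le C_lr_w$. Hence the derivatives of each order of $G_w$ and $G_w^{-1}$ are bounded uniformly in $w$, and

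$$r_{vw}\asymp r_vr_w,\qquad D_{|w|}\asymp1/r_w\ \text{ on the closure of }I_w.\tag{11}$$

*The design law.* Let $\pi_w(x)=\prod_i\pi_{a_i}\{g_{w|i-1}(x)\}$ be the probability that the chain started at $x$ follows $w$. Summing a geometric series gives, for some $\kappa>0$,

$$|\log\pi_w(x)-\log\pi_w(y)|\le C|x-y|^\kappa.\tag{12}$$

By stationarity, $\mu$ is $T$-invariant and $\int_{I_w}H\,d\mu=\int(H\circ g_w)\pi_w\,d\mu$. Thus, for $H\ge0$,

$$\int_{I_w}H\,d\mu\asymp\mu_w\int H\circ g_w\,d\mu,\qquad\mu_{vw}\asymp\mu_v\mu_w,\qquad\mu_w\ge c^{|w|}.\tag{13}$$

In particular, an interval of length $\ell$ has mass at least $c\ell^C$. Considering an interval around a maximum of $|H|$, we get

$$\|H\|\ge c\|H\|_\infty^C\quad\text{for }H\text{ in a bounded subset of }C^\kappa[0,1].\tag{14}$$

We take $\kappa\le\min(s,1)$ so small that $|\beta|(\sup T')^\kappa<1$ on $\mathcal B$. Then $A_\beta m$ and $W_{\beta\gamma}m$ are bounded in $C^\kappa$.

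*The exponent.* By (11) and (13), the sums $N_k=\sum_{|w|=k}\mu_wr_w^{-t}\asymp\int D_k^t\,d\mu$ satisfy $N_{k+l}\asymp N_kN_l$. Fekete's lemma, applied to $CN_k$ and to $N_k/C$, shows that $\Lambda(t)$ exists and that $N_k\asymp e^{k\Lambda(t)}$, uniformly for bounded $t\ge0$. In the same way $\sup D_k\asymp e^{k\lambda}$.

The function $\Lambda$ is convex, and $\max(0,t\lambda-C)\le\Lambda(t)\le t\lambda$. For $e^{-s\lambda}<b<1$, the function $\varphi_b(q)=\Lambda\{s(q-2)\}+q\log b$ is therefore continuous and convex on $[2,\infty)$. It is negative at $2$ and tends to infinity, so it has a unique root. On $\mathcal B$ the root is bounded away from $2$ and from infinity.

If $b_1<b_2$ have roots $q_1>q_2$, convexity gives

$$q_1\log(b_2/b_1)=\varphi_{b_2}(q_1)\ge(q_1-q_2)\,\frac{2|\log b_2|}{q_2-2}.$$

So $q$ is Lipschitz on $\mathcal B$. Consequently $|\beta-\gamma|^{q(\beta)}\asymp|\beta-\gamma|^{q(\gamma)}$, and $\delta_n(\gamma)\asymp\delta_n(\beta)$ when $|\beta-\gamma|\le2/\log n$.

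*The series $W$.* Put $(p,\theta)=(J,\gamma)$ if $J<\infty$, and $(p,\theta)=(1,\beta)$ if $J=\infty$. Then $(1-\theta^pU^p)W_{\beta\gamma}$ equals $(1-\gamma U)(A_\beta-A_\gamma)/(\beta-\gamma)$ in the first case and $U$ in the second. This is a polynomial in $U$ of degree at most $p$, with bounded coefficients and lowest term $U$. Hence $W=W_{\beta\gamma}m$ satisfies

$$W=\sum_{k\ge1}\rho_kU^km,\qquad\rho_1=1,\quad\rho_{k+p}=\theta^p\rho_k,\tag{15}$$

$$W=h+\theta^pU^pW,\qquad\|h\|_s\le C\|m\|_s.\tag{16}$$

In Sections 7.3–7.5 we write

$$b=|\theta|,\qquad q=q(\theta),\qquad\zeta_w=b^{|w|}r_w^{-s}.$$

Note that $|\rho_k|\le Cb^k$ and $\zeta_{vw}\asymp\zeta_v\zeta_w$.

### 7.3 Three Lemmas

Let $[w]$ be the set of infinite words with prefix $w$.

**LEMMA 1** *There is a probability measure $Q$ on infinite words with the following properties.*

*(a) $Q[w]\asymp\mu_wb^{2|w|}\zeta_w^{q-2}$.*

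*(b) For all $z>0$, $\ \sum_{w:\,\zeta_w\ge z}\mu_wb^{2|w|}\le Cz^{2-q}$.*

*(c) There are constants $c_0>0$ and $\varrho>1$ such that, with $Q$-probability at least $1/2$, $\zeta_{w|j}\ge c_0\varrho^j$ for all $j$.*

*Proof.* The weights in (a) equal $\mu_wr_w^{-s(q-2)}b^{q|w|}$. They are multiplicative up to constants, and by (4) their sum over the words of any one length is $\asymp1$. Normalize them on the words of length $N$. For every $N\ge|w|$, the mass of the words with prefix $w$ is then as stated in (a). A subsequential limit as $N\to\infty$ gives $Q$.

For (b), group the words by their shortest prefix $v$ with $\zeta_v\ge z$. By (13), the extensions of $v$ contribute at most

$$C\mu_vb^{2|v|}\sum_{l\ge0}b^{2l}\le Cz^{2-q}Q[v].$$

The sets $[v]$ are disjoint, so (b) follows.

For (c), part (a) gives $E_Q\zeta_{w|j}^{2-q}\le Cb^{2j}$. Thus $E_Q\sum_jb^{-j}\zeta_{w|j}^{2-q}\le C$. By Markov's inequality, with probability at least $1/2$ we have $\zeta_{w|j}^{q-2}\ge cb^{-j}$ for all $j$. ∎

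We call the infinite words in (c), and their prefixes, *good*. Let $\mathcal P_w$ be the space of polynomials of degree at most $R$ in $G_w$.

**LEMMA 2** *If $v$ is a prefix of $w$ and $h\in C^s$, then $h\circ g_v$ is within $C\|h\|_sr_v^s$ of $\mathcal P_w$ in $C^s[0,1]$.*

*Proof.* Write $w=vu$. Then $G_u\circ g_v=x_0+\ell G_w$ for some $x_0$, with $\ell=r_w/r_u\asymp r_v$. The function $\widetilde h=h\circ G_u^{-1}$ has norm at most $C\|h\|_s$, and $h\circ g_v=\widetilde h(x_0+\ell G_w)$. The function $t\mapsto\widetilde h(x_0+\ell t)$ differs from its Taylor polynomial of degree $R$ by at most $C\|h\|_s\ell^s$ in $C^s[0,1]$. Compose with $G_w$. ∎

**LEMMA 3** *For each $L$ there is a $K$ with the following property. Let $\|m\|_s\le L$, and let $\Delta$ be the uniform distance on $[0,1]$ from $W=W_{\beta\gamma}m$ to the closed ball of radius $K$ in $C^s[0,1]$. For every good word $w$ whose length is a multiple of $p$,*

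$$\inf_{P\in\mathcal P_w}\|W\circ g_w-P\|\ge c\,\Delta^C\,b^{|w|}.\tag{17}$$

*Moreover, $\Delta=0$ if and only if $W\in C^s$.*

*Proof.* Iterating (16) gives

$$\theta^{-|w|}\,W\circ g_w=W+\sum_{j=p,2p,\ldots,|w|}\theta^{-j}\,h\circ g_{w|j}.$$

By Lemma 2, the sum is an element of $\mathcal P_w$ plus a function $F$ whose $C^s[0,1]$ norm is at most $C\sum_j1/\zeta_{w|j}$. This is bounded because $w$ is good.

Let $P$ be the $L^2(\mu)$ projection of $W+F$ on $\mathcal P_w$, so that $\|P\|\le C$. An element of $\mathcal P_w$ with uniform norm one has bounded coefficients. It therefore has bounded $C^s[0,1]$ norm and, by (14), $L^2(\mu)$ norm at least $c$. It follows that $P$ is bounded in $C^s[0,1]$.

Let $K$ be a bound for the norm of $P-F$. The left side of (17) equals $b^{|w|}\|W-(P-F)\|$, and (14) gives (17).

Suppose $W\in C^s$. By Lemma 2 and (17), $\Delta^C\le C\|W\|_s/\zeta_w$. The right side tends to zero along a good infinite word, so $\Delta=0$.

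Conversely, suppose $\Delta=0$. The ball is uniformly closed, so $W\in C^s[0,1]$. Apply $U^pW=\theta^{-p}(W-h)$ near a point of $(0,1)$ that $T^p$ maps to an integer. This shows that $W$ is also of class $C^s$ across the integers. ∎

### 7.4 Proof of Propositions 1 and 2

*Proposition 1.* Here let $U$ be the shift isometry on the square integrable functions of $(X_1,X_2,\ldots)$. Let $\mathcal H$ be the closed subspace of functions of $X_1$, in which the smooth periodic functions are dense. Since $A_\beta$ is invertible, $I(\beta,m)=0$ if and only if $W_{\beta\beta}m\in\mathcal H$. This holds for all $m$ if $U\mathcal H\subset\mathcal H$, that is, if $X_2$ is a function of $X_1$.

Conversely, suppose that $W_{\beta\beta}$ leaves $\mathcal H$ invariant. We have $W_{\beta\beta}=\rho(U)$, where $\rho(z)=z/(1+\beta z)$ for $J=2$ and $\rho(z)=z/(1-\beta z)$ for $J=\infty$. The map $\rho$ takes the closed unit disc onto a closed disc. On a slightly larger disc, $\rho^{-1}$ is a uniform limit of polynomials $P_i$. By the holomorphic functional calculus, $P_i(W_{\beta\beta})\to U$ in norm. Hence $U\mathcal H\subset\mathcal H$. ∎

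*Proposition 2(a).* The bounds on $G_w^{-1}$ give $|(T^k)^{(l)}|\le C_lD_k^l$. Therefore $\|U^km\|_s\le Ce^{ks\lambda}\|m\|_s$. So (15) converges in $C^s$, uniformly for $\gamma$ near $\beta$. Take $\widetilde m=m+(\beta-\gamma)W$ in (3).

*Proposition 2(b).* The distance $\Delta$ is continuous in $(\beta,\gamma,m)$, with the uniform norm for $m$. By Lemma 3, the regular functions are therefore relatively open, for the uniform norm, in every ball of $C^s$. This gives openness in $C^s$. Since $\mathcal M$ is uniformly compact, it also justifies the choice of $\varepsilon_0$ in Section 2.3.

For existence, fix a smooth $\phi\not\equiv0$ supported in $(-1,1)$, and let $b_0=\min_{\mathcal B}|\beta|$. Since $b_0>e^{-s\lambda}$, we can choose $k\equiv1 \pmod p$ and $x$ so that $b_0^kD_k(x)^s$ is as large as we wish. We may assume that $x$ has an infinite orbit on the circle, as only countably many points do not.

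Let $m_\varepsilon$ be the periodic extension of $\varepsilon^s\phi\{(\cdot-T^kx)/\varepsilon\}$. Its $C^s$ norm is bounded independently of $k$, $x$ and small $\varepsilon$. As $\varepsilon\to0$,

$$\varepsilon^{-s}\,(W_{\beta\gamma}m_\varepsilon)\{x+\varepsilon t/D_k(x)\}\to\rho_k\phi(t),$$

uniformly in $|t|\le1$ and $\beta,\gamma\in\mathcal B$. Indeed, every other term of (15) eventually vanishes there, and the terms are dominated by a geometric series.

If $W_{\beta\gamma}m_\varepsilon\in C^s$, then its norm on $[0,1]$ is at most $K$ by Lemma 3. The left side is then within $CKD_k(x)^{-s}$ of a polynomial of degree $R$. But $\phi$ is not a polynomial and $|\rho_k|\ge b_0^k$. If $b_0^kD_k(x)^s$ was chosen large enough, this is impossible for small $\varepsilon$. Hence $m_\varepsilon$ is regular on $\mathcal B$.

Finally, $\{m:W_{\beta\beta}m\in C^s\}$ is a linear subspace. It is proper by the above, and closed by Lemma 3. Outside it, $\Delta>0$ in a neighborhood of $(\beta,\beta)$. ∎

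### 7.5 Proof of Theorem 1

Let $\delta=|\beta-\gamma|>0$. By Section 7.2 it suffices to prove both bounds with the exponent $q=q(\theta)$.

*Part (a).* We cut off the series (15) at a level that depends on $x$. Let $\chi$ be smooth with values in $[0,1]$, equal to one on $[0,1]$ and to zero on $[2,\infty)$. For $z>0$ put

$$Z_k=b^kD_k^s,\qquad S_k=\sum_{l=1}^kZ_l,\qquad V_k=\rho_k\,\chi(S_k/z)\,U^km,\qquad V=\sum_{k\ge1}V_k.$$

Clearly $\|V\|_\infty\le C$. We claim that

$$\|V\|_s\le Cz,\qquad\|W-V\|^2\le Cz^{2-q}.\tag{18}$$

Fix $w$ of length $k$. If $w=vu$ with $|u|=l$, then $Z_l\circ g_w=\zeta_u\,(G_u'\circ g_v)^{-s}$. So $S_k\circ g_w$ varies by at most a constant factor on $[0,1]$, and each of its derivatives is at most a constant times its value. It follows that

$$V_k\circ g_w=\rho_k\,\chi(S_k\circ g_w/z)\,m$$

has $C^s[0,1]$ norm at most $Cb^k$. It vanishes identically unless $S_k\le C_1z$ on the whole closed cell.

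Put $e_k=Z_k\mathbf 1\{S_k\le C_1z\}$, so that $\sum_ke_k\le C_1z$ everywhere. Undoing the rescaling, we find for every $x$ in the closed cell that the $C^s$ norm of $V_k$ on that cell is at most $Ce_k(x)$, and that

$$|V_k^{(R)}(x)|\le Ce_k(x)\,r_w^{s-R}.\tag{19}$$

From this we obtain, for all real $x,y$,

$$|V_k^{(R)}(x)-V_k^{(R)}(y)|\le C\{e_k(x)+e_k(y)\}\,|x-y|^{s-R}.$$

For points in the same or in adjacent cells of level $k$, use the bound on each cell and the common endpoint. Otherwise $|x-y|$ is at least a constant times the length of either cell, because adjacent cells have comparable lengths by (11). In that case use (19). Summing over $k$ bounds the partial sums of $V$ by $Cz$ in $C^s$. The bound passes to their uniform limit, which proves the first claim in (18).

For the second claim, since $S_k$ increases with $k$,

$$|W-V|^2\le C\Big(\sum_kb^k\mathbf 1\{S_k>z\}\Big)^2\le C\sum_kb^{2k}\mathbf 1\{S_k>z\}.\tag{20}$$

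Put $z_l=z/\{2(l+1)^2\}$, so that $\sum_{l\ge0}z_l<z$. If $S_k>z$, then $Z_{k-l}>z_l$ for some $0\le l<k$. Also $Z_{|w|}\asymp\zeta_w$ on $I_w$. By Lemma 1(b), the integral of the right side of (20) is at most

$$C\sum_{l\ge0}b^{2l}\sum_{j\ge1}b^{2j}\mu\{Z_j>z_l\}\le C\sum_{l\ge0}b^{2l}z_l^{2-q}\le Cz^{2-q}.$$

This proves (18). If $T$ is linear, the right side of (20) is a constant function, so the bound holds in the uniform norm.

Take $z=c\varepsilon/\delta$ with $c$ small, and $\widetilde m=m+(\beta-\gamma)V$. By (3),

$$A_\beta m-A_\gamma\widetilde m=(\beta-\gamma)A_\gamma(W-V).$$

Part (a) now follows from (18).

*Part (b).* By compactness and Lemma 3, $\Delta$ is bounded away from zero on $\mathcal B^2\times\mathcal M$. Put $H=m-\widetilde m+(\beta-\gamma)W$. Since $A_\gamma^{-1}$ is bounded, by (3) it suffices to show that $\|H\|^2\ge c\delta^q$.

Let $w$ be good, with length a multiple of $p$. Apply (17) to $W$ and Lemma 2 to $m-\widetilde m$. This gives

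$$\|H\circ g_w\|\ge b^{|w|}(c\delta-C/\zeta_w).$$

With $z=C_2/\delta>1$ and $C_2$ large, the right side is at least $c\delta b^{|w|}$ whenever $\zeta_w\ge z$.

For each good infinite word, take its shortest prefix $w$ with length a multiple of $p$ and $\zeta_w\ge z$. Let $\mathcal V$ be the set of these prefixes. By minimality, $z\le\zeta_w\le Cz$ on $\mathcal V$. By Lemma 1(a) and (c),

$$\frac12\le\sum_{w\in\mathcal V}Q[w]\le Cz^{q-2}\sum_{w\in\mathcal V}\mu_wb^{2|w|}.\tag{21}$$

The cells of $\mathcal V$ have bounded overlap. To see this, suppose that $I_v$ and $I_w$ meet, with $v,w\in\mathcal V$ and $|v|\le|w|$. Then $w=uv$, and $u$ is good. Hence

$$c_0\varrho^{|u|}\le\zeta_u\le C\zeta_w/\zeta_v\le C.$$

So $|w|-|v|$ is bounded, and each point lies in only one cell of each level.

Using this together with (13) and (21),

$$\|H\|^2\ge c\sum_{w\in\mathcal V}\mu_w\|H\circ g_w\|^2\ge c\,\delta^2z^{2-q}\ge c\,\delta^q.\qquad∎$$

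### 7.6 Proof of Theorem 2

*Lower bound.* Let $m$ be an interior point of $\mathcal M$. Choose $\gamma\in\mathcal B$ with $|\gamma-\beta_0|=c_1\delta_n(\beta_0)$, where $c_1\le1$. Theorem 1(a), with a small fixed $\varepsilon$, gives $\widetilde m\in\mathcal M$ such that

$$\|A_{\beta_0}m-A_\gamma\widetilde m\|^2\le Cc_1^2/n.$$

The Kullback–Leibler divergence between the two sample laws is $n/(2\sigma^2)$ times the left side. For small $c_1$, Pinsker's inequality bounds their total variation distance by $1/2$. Under one of the two laws, any estimator then errs by at least $|\gamma-\beta_0|/2$ with probability at least $1/4$. Since $\delta_n(\gamma)\asymp\delta_n(\beta_0)$, this proves (7).

*Upper bound.* Write $f=A_\beta m$ and $\delta_n=\delta_n(\beta)$. We use two facts.

(I) For large $n$, some candidate $\mathcal C_*$ has a label $\gamma_*$ within $C\delta_n$ of $\beta$, and contains a function within $Cn^{-1/2}$ of $f$.

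(II) If $\|\psi\|^2\ge1/n$, the statistic (5) estimates $\langle\psi,f-\bar f\rangle$ with mean squared error at most $C\|\psi\|^2/n$.

For (I), let $\gamma_*$ be the largest grid point not exceeding $\beta$, and apply Theorem 1(a) with $\varepsilon=1$. The resulting $\widetilde m$ lies in one of the sets $\mathcal M_i$. Fact (II) holds because the observations are independent and $f-\bar f$ is bounded.

Compare $\mathcal C_*$ with a candidate whose label $\gamma$ satisfies $|\gamma-\gamma_*|>M\delta_n$, where $M\ge1$. By symmetry we may list $\mathcal C_*$ first. Theorem 1(b) applies to $\bigcup_i\mathcal M_i$, with $L+1$ in place of $L$. Together with the Lipschitz property of $q$, it gives

$$n\|\psi\|^2\ge c\,(|\gamma-\gamma_*|/\delta_n)^{q(\beta)}\ge cM^2.\tag{22}$$

Since $(f_1,f_2)$ is a closest pair of two convex sets, $\langle\psi,F-\bar f\rangle\ge\|\psi\|^2/2$ for all $F\in\mathcal C_*$. For large $M$, (I) and (22) then give $\langle\psi,f-\bar f\rangle\ge\|\psi\|^2/4$. By (II) and Chebyshev's inequality, $\mathcal C_*$ loses this comparison with probability at most $C/(n\|\psi\|^2)$.

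Each label carries a bounded number of candidates. Within $1/\log n$ of $\gamma_*$ the grid has spacing $\asymp\delta_n$, and the whole grid has $O(n^{1/2})$ points. By (22), the probability that $\mathcal C_*$ loses any of these comparisons is at most

$$C\sum_{k\ge cM}k^{-2}+Cn^{-1/2}(\log n)^{q(\beta)}\le C/M+o(1).$$

If it loses none, its score is at most $M\delta_n$, while every candidate with $|\gamma-\gamma_*|>M\delta_n$ has a larger score. Then $|\widehat\beta-\beta|\le(M+C)\delta_n$, which proves (6). ∎

### 7.7 Proof of Theorem 3

We first record a standard least squares bound, in a form that also covers autoregression.

**LEMMA 4** *Let $\mathcal G=\{A_\beta m:(\beta,m)\in\Theta\}$, $0<s'\le s$ and $\varepsilon_n=n^{-s'/(2s'+1)}$. Suppose we observe $x_t$ and $f(x_t)+\epsilon_t$ for $t\le n$, where $f\in\mathcal G$, the $x_t$ are predictable, and the $\epsilon_t$ are conditionally centered and uniformly sub-Gaussian. Let $\widehat f$ be the least squares estimate over a smallest uniform $\varepsilon_n$-net in $\mathcal G$. Then, with probability tending to one uniformly in $f$,*

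$$|\widehat f-f|_n\le C\varepsilon_n,\qquad\text{where }\ |F|_n^2=n^{-1}\sum_tF(x_t)^2.$$

*Proof.* A ball of $C^{s'}$ has uniform $\varepsilon$-entropy $O(\varepsilon^{-1/s'})$ (van der Vaart and Wellner, 1996, Theorem 2.7.1). Since $A_\beta m$ is Lipschitz in $(\beta,m)$, the net has at most $\exp(Cn\varepsilon_n^2)$ elements.

For fixed $F$ and real $u$, the variable $\exp\{u\sum_t\epsilon_tF(x_t)-Cu^2n|F|_n^2\}$ has mean at most one. Take $|u|$ small and use a union bound. With probability tending to one,

$$\Big|2n^{-1}\sum_t\epsilon_tF(x_t)\Big|\le\tfrac12|F|_n^2+C\varepsilon_n^2$$

for all differences $F$ between a net point and $f$. Comparing the sum of squares of $\widehat f$ with that of the net point nearest to $f$ gives the claim. ∎

Apply the lemma with $s'=s$. Bernstein's inequality and a union bound over the net give $\|\widehat f-f\|^2\le2|\widehat f-f|_n^2+C\varepsilon_n^2$ with probability tending to one. For $\widehat m=A_{\widehat\beta}^{-1}\widehat f$ we have

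$$\widehat m-m=A_{\widehat\beta}^{-1}(\widehat f-f)+(\beta-\widehat\beta)W_{\beta\widehat\beta}\,m.$$

The upper bound follows from (6).

For the lower bound, the two points in Section 7.6 satisfy $\|\widetilde m-m\|=|\gamma-\beta_0|\,\|V\|$. By (18), $\|V\|\ge\|W\|-o(1)$, and $\|W\|\ge c$ by (14) because $\|W\|_\infty\ge\Delta\ge c$. This gives the term $n^{-1/q(\beta)}$.

For the other term, fix $\beta=\beta_0$ and use the usual bump construction around an interior point of $\mathcal M$ (Tsybakov, 2009, Section 2.6). It provides $\exp(cn\varepsilon_n^2)$ functions in $\mathcal M$ at mutual distances of order $c_2\varepsilon_n$, with $c_2$ as small as we wish. Since $A_{\beta_0}$ is bounded, the divergences are at most $Cc_2^2n\varepsilon_n^2$. Fano's inequality completes the proof. ∎

### 7.8 Proof of Theorem 4

*Part (a).* The probabilities (10) are bounded away from zero and affine in $f=A_\beta m$. By the chain rule, the Kullback–Leibler divergence between the path laws for $f$ and $\widetilde f$ is at most $Cn\|f-\widetilde f\|_\infty^2$.

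Take the two points of Section 7.6. As $T$ is linear, Theorem 1(a) gives $\|f-\widetilde f\|_\infty^2\le Cc_1^2/n$. So both points lie in $\Theta$ for large $n$, and the same argument proves (7).

*Part (b).* We have $Y_{t+1}^2=f(Y_t)+\epsilon_{t+1}$, with bounded martingale differences $\epsilon_t$. Put $N=\lfloor n/2\rfloor$ and $\alpha_n=n^{-2/7}\log n$.

*Step 1: a uniform pilot estimate.* Apply Lemma 4 with $s'=3$ to the first $N$ observations. This gives $\widehat f=A_{\beta'}m'\in\mathcal G$ with $|\widehat f-f|_N\le Cn^{-3/7}$, with probability tending to one. The function

$$\Gamma=(1-\beta U)(1-\beta'U)(\widehat f-f)$$

is bounded in $C^3$. Since $UF(Y_t)=F(Y_{t-1})$ and $Y_{-1}=Y_0$, we have $|UF|_N^2\le2|F|_N^2$ for every periodic $F$. Hence $|\Gamma|_N\le Cn^{-3/7}$.

Choose $k$ with $3^k\asymp n^{2/21}$. Whatever the past, a block of $k$ steps ends in a given cell of level $k$ with probability at least $27^{-k}$. By binomial domination and a union bound, with probability tending to one every such cell is visited at least $cn^{5/7}/\log n$ times. Each cell then contains a point at which $\Gamma^2\le Cn^{-4/7}\log n$.

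To bound $\Gamma$ on the $i$th cell, interpolate quadratically at these points in cells $i$, $i+2$ and $i+4$, counted periodically. The interpolation weights are bounded, and the remainder is $O(3^{-3k})=O(n^{-2/7})$. Thus $\|\Gamma\|_\infty\le Cn^{-2/7}(\log n)^{1/2}$. Inverting the two factors in $\Gamma$ gives

$$\|\widehat f-f\|_\infty\le\alpha_n/2\tag{23}$$

with probability tending to one, uniformly on $\Theta$. We now condition on $\mathcal F_N$ and assume (23).

*Step 2: the estimated design law.* Let $\widehat\mu$ be a stationary law of the chain (9), (10) with $\widehat f$ in place of $f$. One exists because the chain is Feller on $[-1/2,1/2]$, and it has no atom at the endpoints because all three transition probabilities are positive. Condition (A) holds for $\widehat\mu$ with constants that do not depend on $\widehat f$.

Put $l=\lceil\log^2n\rceil$ and $k_n=l^2$. By (12), two copies of this chain can be coupled so that their next $l$ letters agree with probability at least $c$. Make up to $l$ successive attempts. After a success the copies are within $3^{-l}$ of each other. By (12) again, all remaining letters can then be made to agree with probability at least $1-C3^{-\kappa l}$.

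Start one copy at an arbitrary point and the other from $\widehat\mu$. We conclude that, for $H$ of bounded $\kappa$-Hölder norm, the mean of $H$ after $k_n$ steps is $\int H\,d\widehat\mu+O(n^{-3})$.

By (23), the probabilities of a path of length $k_n$ under $f$ and under $\widehat f$ differ by a factor $1+O(k_n\alpha_n)$. Applying the preceding conclusion to $H$ and to $|H|$, we obtain under the true law, for $t\ge N+k_n$,

$$\Big|E\{H(Y_t)\mid\mathcal F_{t-k_n}\}-\int H\,d\widehat\mu\Big|\le Ck_n\alpha_n\int|H|\,d\widehat\mu+Cn^{-3}.\tag{24}$$

*Step 3: the tests.* Use the method of Section 2.3 with three changes.

- Compute norms and inner products with $\widehat\mu$.
- Intersect each candidate with $\{F:\|F-\widehat f\|_\infty\le\alpha_n\}$ and discard the empty ones. If none remains, define $\widehat\beta$ arbitrarily.
- Replace (5) by the average of $\psi(Y_t)\{Y_{t+1}^2-\bar f(Y_t)\}$ over $N+k_n\le t<n$.

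The candidates are still convex, and the intersection can only increase their distances. The constants of Theorem 1 are uniform in $\widehat\mu$, and $q$ does not depend on $\widehat\mu$. So (22) remains valid. Fact (I) follows from (23) and the uniform norm version of Theorem 1(a).

It remains to check (II). Put $H=\psi\,(f-\bar f)$, so that $|H|\le2\alpha_n|\psi|$. Each summand of the statistic equals

$$\psi(Y_t)\epsilon_{t+1}+\big[H(Y_t)-E\{H(Y_t)\mid\mathcal F_{t-k_n}\}\big]+E\{H(Y_t)\mid\mathcal F_{t-k_n}\}.$$

If $\|\psi\|^2\ge1/n$, then (24) gives $E\psi(Y_t)^2\le C\|\psi\|^2$. The first terms are martingale differences. The second terms are centered, are uncorrelated at lags of $k_n$ or more, and have second moment at most $C\alpha_n^2\|\psi\|^2$. By (24), each third term is within $Ck_n\alpha_n^2\|\psi\|$ of $\langle\psi,f-\bar f\rangle$.

The mean squared error is therefore at most

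$$C\|\psi\|^2\big(n^{-1}+k_n\alpha_n^2n^{-1}+k_n^2\alpha_n^4\big)\le C\|\psi\|^2/n,$$

because $\alpha_n^4=n^{-8/7}\log^4n$. This is (II), and the argument of Section 7.6 gives (6). ∎
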